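# Multiple Right-Hand Sides without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

Several polyhedra share a constraint matrix of full column rank. We ask when convex combinations of their right-hand sides describe the convex hull of their union. Blair's criterion for this is exact under a nondegeneracy assumption. We give a finite criterion which is exact without it. If the vertices of the hull have degeneracy at most $d$, it is enough to combine $d+2$ right-hand sides at a time, and $d+1$ may not be enough. For nonempty polyhedra we also find the exact number needed for each matrix. For rational data and fixed $d$, the question can be decided in time polynomial in the input length and the number of vertices of the hull. The exponent is linear in $d$, which is optimal under the Exponential Time Hypothesis. For nonempty polyhedra defined by block-diagonal copies of a fixed rational matrix, the problem is either trivial or strongly coNP-complete.

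Key words: disjunctive formulation, convex hull, degeneracy, computational complexity

Running title: Right-Hand Sides and Degeneracy

---

Fix an $m\times n$ matrix $A$ of rank $n$ and write $P(b)=\{x\mid Ax\ge b\}$. We are given vectors $b^{(1)},\dots,b^{(t)}$ such that at least one of the polyhedra $P^{(h)}=P(b^{(h)})$ is nonempty. Let $\Delta$ be the set of probability vectors in $R^t$, and let $b^\lambda=\sum\lambda_hb^{(h)}$. The two sets to be compared are

$$Q=\operatorname{conv}\Big(\bigcup_h P^{(h)}\Big),\qquad T=\bigcup_{\lambda\in\Delta}P(b^\lambda).$$

Always $Q\subseteq T$. The standard description of $Q$ [2] repeats $A$ for every $h$, while $T$ uses it once. This is why Jeroslow [8] asked when $Q=T$. The formulation $T$ remains in use, for instance in scheduling [11].

Jeroslow gave a sufficient condition. Balas [1] gave another and applied it to node-arc incidence matrices. Blair [3] found a condition which is also necessary in the nondegenerate case (Theorem 1 below), and proved NP-hardness by a reduction from subset sum. Vielma [14] treats more general convex sets. He characterizes equality by an identity between support functions, which must hold for every objective. Qu and Lee [13] give conditions under which the convex hull is obtained in the larger space of $(x,\lambda)$. For alcoved polytopes, Early, Kühne and Monin [4] show that the related question of whether a Minkowski sum stays in the class can be settled pair by pair.

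We remove the nondegeneracy assumption from Blair's theorem (Theorem 2). Degeneracy forces us to combine more than two right-hand sides. We determine how many, first in terms of the degeneracy (Theorem 3) and then, for nonempty polyhedra, in terms of $A$ (Theorem 4). The local analysis also gives an algorithm for rational data (Theorem 5). A dichotomy for block-diagonal matrices (Theorems 6 and 7) shows that the exponent of this algorithm has the right order, assuming the Exponential Time Hypothesis (ETH). Finally we strengthen Blair's hardness result for $t=2$ to totally unimodular matrices and data in $\{0,\pm1\}$ (Theorem 8).

**Definitions.** A subscript $I$ on a matrix or vector selects the rows in $I$. Unit vectors are written $\delta_h$. Put

$$C=\{x\mid Ax\ge0\},\qquad L=\{(x,\lambda)\mid \lambda\in\Delta,\ Ax\ge b^\lambda\}.$$

Let $T_k$ be the convex hull of those $P(b^\lambda)$ for which $\lambda$ has at most $k$ positive components. Then

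$$Q=T_1\subseteq T_2\subseteq\dots\subseteq T_t=T,$$

and all of these are pointed polyhedra with recession cone $C$. A vertex of $Q$ lies in some $P^{(h)}$, and is a vertex of every $P^{(h)}$ containing it.

For $v\in P^{(h)}$, let $J(v,h)=\{i\mid (Av)_i=b^{(h)}_i\}$. The *degeneracy* of the instance is

$$d=\max_{v\text{ vertex of }Q}\ \ \min_{h:\,v\in P^{(h)}}\ \big(|J(v,h)|-n\big).$$

If $A_Ix=b^{(h)}_I$ has exactly one solution, we call it $x_{I,h}$.

**THEOREM 1** [3, Theorems 3 and 4]. *If $Q\ne T$, there are $c,I,h,j$ with $x_{I,h}\in P^{(h)}$ and*

$$cx_{I,j}>cx_{I,h}=\max\{cx\mid x\in Q\}.$$

*The converse holds provided that, for each $h$, different sets $I$ never give the same point $x_{I,h}$.*

The proviso implies $d=0$. In that case a failure of $Q=T$ can be found by moving from one right-hand side toward a single other one. For $d>0$ this is no longer so.

**Example 1.** Let $n=1$, $m=t=d+2$, and let $A$ be a column of ones. Take

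$$b^{(j)}=\delta_m-\delta_j\quad(j<t),\qquad b^{(t)}=-\delta_m .$$

Then $P^{(j)}=[1,\infty)$ for $j<t$, and $Q=P^{(t)}=[0,\infty)$. The vertex $0$ has $d+1$ tight rows, so the degeneracy is $d$. The left endpoint of $P(b^\lambda)$ is

$$\max\{-\lambda_1,\dots,-\lambda_{d+1},\,1-2\lambda_t\}.$$

It is negative exactly when all $\lambda_j$ are positive and $\lambda_t>1/2$. Hence $Q=T_{d+1}\ne T$.

If $d\ge1$ and we delete $b^{(2)}$, we get an instance with $Q=T$. The condition of Theorem 1 still holds for it, with $c=-1$, $I=\{1\}$, $h$ the last right-hand side and $j=1$.

The example suggests replacing the index $j$ by a set of indices, and using one more row for each additional index.

**Definition.** Let $v\in P^{(h)}$ be a vertex of $Q$ and let $J=J(v,h)$. Take a nonempty set $S$ of indices other than $h$, and $I\subseteq J$ with $|I|=n+|S|-1$. The pair $(I,S)$ is *admissible at* $(v,h)$ if the square system

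$$A_Ix=\sum_{j\in S}\mu_jb^{(j)}_I,\qquad \sum_{j\in S}\mu_j=1 \tag{1}$$

has a unique solution $(x,\mu)$, and this solution satisfies $\mu>0$ and $A_Jx\ge\sum_{j\in S}\mu_jb^{(j)}_J$. We then write $x_{I,S}$ for $x$.

Since the equations in (1) are linearly independent, every admissible pair satisfies

$$|S|-1\ \le\ \operatorname{rank}\big(A_J,b^{(1)}_J,\dots,b^{(t)}_J\big)-n\ \le\ |J|-n. \tag{2}$$

**THEOREM 2.** *For each vertex $v$ of $Q$, choose any one index $h(v)$ with $v\in P^{(h(v))}$. Then $Q\ne T$ if and only if there are a vertex $v$ of $Q$, a pair $(I,S)$ admissible at $(v,h(v))$, and $c\in R^n$ with*

$$cx_{I,S}>cv=\max\{cx\mid x\in Q\}.$$

The existence of $c$ says that $x_{I,S}-v$ lies outside the cone generated by $Q-v$. When $|J|=n$, the admissible pairs are the $(J,\{j\})$ with $j\ne h$, and we recover Blair's condition. By (2), single indices also suffice at a degenerate vertex if every system $A_Jx=b^{(j)}_J$ is consistent. The proof keeps the separation and perturbation steps of [3], with a linear program in $(x,\mu)$ taking the place of the fixed basis.

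PROOF: Suppose $y\in P(b^\lambda)\setminus Q$ with $\lambda\in\Delta$. Choose $c$ with $cy>M=\max\{cx\mid x\in Q\}$, and a vertex $v$ of $Q$ with $cv=M$. Let $h=h(v)$, $J=J(v,h)$ and

$$U=\{(x,\mu)\mid \mu\in\Delta,\ \mu_h=0,\ A_Jx\ge b^\mu_J\}.$$

We have $\lambda_h<1$ because $y\notin P^{(h)}$. Since $A_Jv=b^{(h)}_J$, the point

$$(x,\mu)=\frac{(y,\lambda)-\lambda_h(v,\delta_h)}{1-\lambda_h}$$

is in $U$, and it has $cx>M$.

The vertex $v$ maximizes $c$ over $P^{(h)}$, so $c=-uA_J$ for some $u\ge0$. On $U$ we therefore have $cx\le-ub^\mu_J$, which is bounded above. Also $U$ contains no line, because $A_J$ has rank $n$. Hence some vertex $(x,\mu)$ of $U$ has $cx>M$. Let $S$ be the support of $\mu$. In the variables $(x,\mu_S)$, this vertex is determined by $\sum\mu_j=1$ together with a set $I\subseteq J$ of $n+|S|-1$ tight rows. The pair $(I,S)$ is admissible, and $x=x_{I,S}$.

Conversely, suppose $v,I,S,c$ are as stated. Let $h=h(v)$, and let $\mu$ come from (1), extended by zeros. Put

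$$y=(1-\epsilon)v+\epsilon x_{I,S},\qquad \lambda=(1-\epsilon)\delta_h+\epsilon\mu. \tag{3}$$

The rows of $Ay\ge b^\lambda$ in $J$ hold by admissibility. The other rows are strict at $\epsilon=0$, so they hold for small $\epsilon>0$. Then $y\in T$, while $cy>cv$ shows that $y\notin Q$. Q. E. D.

**THEOREM 3.** *For an instance of degeneracy $d$, we have $Q=T$ if and only if $Q=T_{d+2}$. For no $d\ge0$ can $d+2$ be replaced by $d+1$.*

PROOF: Choose $h(v)$ to minimize $|J(v,h)|$. If $Q\ne T$, then by (2) the vector $\lambda$ in (3) has at most $d+2$ positive components, so $Q\ne T_{d+2}$. The converse is immediate, and Example 1 gives the last assertion. Q. E. D.

We next hold $A$ fixed and let the right-hand sides vary.

**Definitions.** For a set $J$ of rows, let $Y_J$ be the space of vectors $y$ supported in $J$ with $yA=0$. Let $Y_J^+$ be the subspace spanned by its nonnegative members. Put

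$$\kappa(A)=1+\max_J\,\big(\dim Y_J-\dim Y_J^+\big).$$

A *circuit* is a nonzero $y$ of minimal support with $yA=0$. It is *mixed* if it has components of both signs.

The support $J$ of a mixed circuit has $\dim Y_J=1$ and $Y_J^+=\{0\}$. On the other hand, every $Y_J$ is spanned by circuits. So $\kappa(A)=1$ exactly when $A$ has no mixed circuit.

**THEOREM 4.** *Let $\kappa=\kappa(A)$. If all the $P^{(h)}$ are nonempty, then $T=T_\kappa$. If $\kappa\ge2$, there are right-hand sides with all the $P^{(h)}$ nonempty for which $Q=T_{\kappa-1}\ne T$.*

PROOF: Let $(x,\lambda)$ be a vertex of $L$. Let $S$ be the support of $\lambda$, and $J$ the set of tight rows of $Ax\ge b^\lambda$. If $y\in Y_J$ is nonnegative, then $yb^{(h)}\le0$ for all $h$, because $P^{(h)}\ne\emptyset$. Also $yb^\lambda=yAx=0$. Hence $yb^{(h)}=0$ for all $h\in S$ and all $y\in Y_J^+$.

It follows that, for vectors $\mu$ supported in $S$, the requirements

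$$\sum\mu_h=0,\qquad yb^\mu=0\ \text{ for all } y\in Y_J$$

amount to at most $\kappa$ linear equations. If $|S|>\kappa$, they have a solution $\mu\ne0$. Then $b^\mu_J=A_Jz$ for some $z$, and $(x,\lambda)\pm\epsilon(z,\mu)\in L$ for small $\epsilon$. This is impossible at a vertex. So $|S|\le\kappa$ at every vertex of $L$, and $T=T_\kappa$.

Now let $q=\kappa-1\ge1$ and let $J$ attain the maximum. Let $J_0$ be the union of the supports of the nonnegative members of $Y_J$. Some member of $Y_J$ is positive on $J_0$ and zero elsewhere, so $Y_J^+=Y_{J_0}$. By Farkas' lemma, applied to each row of $J\setminus J_0$, there is $z$ such that $A_Jz$ is zero on $J_0$ and positive on $J\setminus J_0$.

The projection of $Y_J$ on the coordinates $J\setminus J_0$ has dimension $q$. So there are $\beta^1,\dots,\beta^q\in R^J$, zero on $J_0$, which define linearly independent functionals on $Y_J$. Subtracting multiples of $A_Jz$ preserves these properties, so we may assume that the components of each $\beta^h$ sum to zero. Put $\beta^{q+1}=-\sum_{h\le q}\beta^h$. A convex combination of $\beta^1,\dots,\beta^{q+1}$ vanishes on $Y_J$ only if all its weights are equal.

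Let $b^{(h)}$ equal $\beta^h$ on $J$ and $-M$ elsewhere. A large multiple of $z$ satisfies all the rows in $J$. So all the $P^{(h)}$ are nonempty when $M\ge0$ is large. Equal weights show that $0\in T$.

Let $c$ be the sum of the rows of $A_J$. On every $P(b^\lambda)$ we have $cx\ge0$, and equality forces $A_Jx=b^\lambda_J$. In that case $b^\lambda$ vanishes on $Y_J$, so all $q+1$ weights are positive. Therefore $cx>0$ on $T_q$, and $0\notin T_q$.

Finally, add the right-hand side $Ap$ for every vertex $p$ of $T_q$. For every vector $p$ and every $0<\sigma\le1$,

$$P(Ap)=p+C,\qquad P\big(\sigma b+(1-\sigma)Ap\big)=\sigma P(b)+(1-\sigma)p .$$

Thus $T_q$ is unchanged by the addition, and the new $Q$ equals $T_q$. The point $0$ is still in $T\setminus T_q$. Q. E. D.

From now on the data are rational, $\ell$ is the length of the input, and $\nu$ is the number of vertices of $Q$.

**THEOREM 5.** *Deciding whether $Q=T$ is in coNP. It can be done in time $\nu\,\ell^{O(d+1)}$, without knowing $d$ or the vertices of $Q$ in advance.*

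Vertices of the $P^{(h)}$ which are not vertices of $Q$ affect neither $\nu$ nor $d$.

PROOF: If $Q\ne T$, some vertex $(x,\lambda)$ of $L$ has $x\notin Q$. This vertex has polynomial size. Membership in $Q$ is a linear program [2]: we need $x=\sum x^h$ with $Ax^h\ge\mu_hb^{(h)}$, $\mu\ge0$ and $\sum\mu_h=1$, where $h$ runs over the nonempty $P^{(h)}$. This proves the first assertion.

For the algorithm, note that $Q=T$ if and only if every vertex of $T$ lies in some $P^{(h)}$. We search the graph of $T$, which is connected, and stop if we meet a vertex lying in no $P^{(h)}$. A first vertex is found by minimizing $\sum_i(Ax)_i,x_1,\dots,x_n$ lexicographically over $L$.

Suppose the current vertex $v$ lies in some $P^{(h)}$. Then it is a vertex of $Q$. Choose $h$ so that $J=J(v,h)$ is smallest, which gives $|J|\le n+d$. The cone generated by $T-v$ is the projection on $z$ of the tangent cone of $L$ at $(v,\delta_h)$, namely

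$$\Big\{(z,(\mu_j)_{j\ne h})\ \Big|\ \mu\ge0,\ A_Jz\ge\sum_{j\ne h}\mu_j\big(b^{(j)}-b^{(h)}\big)_J\Big\}.$$

This is a pointed cone with $n+t-1$ variables and $|J|+t-1$ inequalities. Each extreme ray is determined by making all but $|J|-n+1$ of the inequalities tight. So the extreme rays can be listed by examining at most $(m+t)^{d+1}$ linear systems.

Project the rays, discard zeros and repeated directions, and use linear programming to discard those generated by the others. What remains are the directions $z$ of the edges of $T$ at $v$. For each, maximize $s$ subject to $v+sz\in T$. If the maximum is finite, it gives a neighbor of $v$.

At most $\nu$ vertices are processed. Each is a vertex of some $P^{(h)}$, so it has polynomial size and takes time $\ell^{O(d+1)}$. Q. E. D.

We now show that the exponent must grow linearly with $d$, assuming ETH. This is the hypothesis that, for some $\xi>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\xi s})$ [7].

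**Definition.** Fix a rational matrix $A_0$ of full column rank. Put $P_0(b)=\{x\mid A_0x\ge b\}$ and $C_0=P_0(0)$. Fix rational $b',b''$ with $P_0(b')$ and $P_0(b'')$ nonempty. In a *block instance*, $A$ is block diagonal with $K$ copies of $A_0$, and each block of each right-hand side has the form

$$(1-s)b'+sb''+A_0p,\qquad 0\le s\le1. \tag{4}$$

**THEOREM 6.** *If $P_0(b'+b'')=P_0(b')+P_0(b'')$, then $Q=T$ for all block instances. Otherwise, deciding whether $Q=T$ is strongly coNP-complete for block instances. In that case, under ETH, it cannot be done in time $F(K)\ell^{o(K)}$ for any function $F$.*

The reduction is modeled on the problem of deciding whether a polytope given by inequalities lies in one given by vertices, which Freund and Orlin [6] proved coNP-complete. Encoding a discrete choice in a planar polygon is a familiar device in parameterized geometry; see [10]. The passage from ETH to sums of $k$ numbers follows the idea of [12]. To use these devices with an arbitrary $A_0$, we first extract the function $-|\tau|$ from a single block.

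**LEMMA.** *Suppose $P_0(b'+b'')\ne P_0(b')+P_0(b'')$. There are rational vectors $c,e$ with $ce=1$, a rational polytope $D\subseteq\{z\mid cz\le0\}$, and a rational affine map $\beta$ on $[-1,1]$ with values of the form (4), such that the polyhedra $G(\tau)=P_0(\beta(\tau))$ satisfy:*

*(i) $\max\{cx\mid x\in G(\tau)\}=-|\tau|$, and $0\in G(0)$;*

*(ii) $G(\sigma\tau)=\sigma G(\tau)+(1-\sigma)G(0)$ for $0\le\sigma\le1$;*

*(iii) $G(\tau)\subseteq-|\tau|e+D+C_0$.*

PROOF: Let $b(s)=(1-s)b'+sb''$ and $\Lambda=\{(x,s)\mid A_0x\ge b(s),\ 0\le s\le1\}$. Call $s$ *critical* if it is the last coordinate of a vertex of $\Lambda$. Suppose $s_1<s_2$ have no critical value strictly between them. The part of $\Lambda$ between these levels then has all its vertices on the two levels, and is the convex hull of its two end faces. Hence

$$P_0\big(b((1-\sigma)s_1+\sigma s_2)\big)=(1-\sigma)P_0(b(s_1))+\sigma P_0(b(s_2)),\qquad 0\le\sigma\le1. \tag{5}$$

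By hypothesis, $P_0(b(\frac12))$ strictly contains $\frac12P_0(b')+\frac12P_0(b'')$. So there is a rational $c$ for which the concave function $\varphi(s)=\max\{cx\mid x\in P_0(b(s))\}$ is finite and not affine. By (5), its slope changes at some critical $s^*\in(0,1)$. Take a rational $\eta>0$ smaller than the distance from $s^*$ to every other critical value. After scaling $c$ by a positive rational, there is $\rho$ with

$$\varphi(s^*+\eta\tau)=\varphi(s^*)+\rho\tau-|\tau|\qquad(|\tau|\le1).$$

Choose a rational $e$ with $ce=1$, and a vertex $x^0$ of $P_0(b(s^*))$ maximizing $c$. Put

$$\beta(\tau)=b(s^*+\eta\tau)-A_0(x^0+\rho\tau e).$$

This gives (i). By (5), $G(\pm\sigma)=\sigma G(\pm1)+(1-\sigma)G(0)$ for $0\le\sigma\le1$, which gives (ii).

Let $D$ be the convex hull of the points $u+|\tau|e$, where $\tau\in\{-1,0,1\}$ and $u$ is a vertex of $G(\tau)$. By (i), $cz\le0$ on $D$. Property (iii) holds for $\tau\in\{-1,0,1\}$ by the definition of $D$, and then for all $\tau$ by (ii). Q. E. D.

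PROOF OF THEOREM 6: Suppose first that equality holds. For each $c$, the function $\varphi$ above is either identically infinite, or finite and concave with $\varphi(\frac12)=\frac12(\varphi(0)+\varphi(1))$. In the second case it is affine. So in a block instance any objective is either unbounded on all the polyhedra, or has a maximum over $P(b^\lambda)$ which is affine in $\lambda$. Hence $Q=T$.

Otherwise take $c,e,D,\beta,G$ from the Lemma. We reduce from the following problem. Given $k\ge2$ lists of integer vectors $a_{i1},\dots,a_{iN}\in Z^q$ $(1\le i\le k)$, is there a *zero choice*, that is, one vector from each list with sum $0$? Let $H\ge1$ be an integer bounding the absolute values of the entries. We build a block instance with $K=3k+q$ in which $Q\ne T$ exactly when a zero choice exists.

*A polygon.* For $0\le j\le N$ and $1\le\alpha\le N$, define vectors in the plane by

$$u_j=(j,\,N^2-j^2),\qquad g_\alpha=\tfrac12(u_{\alpha-1}+u_\alpha),\qquad w_\alpha=\frac{(2\alpha-1,\ 1)}{N^2+\alpha(\alpha-1)} .$$

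Let $\gamma(y)=\max_\alpha w_\alpha y$. The line $w_\alpha y=1$ passes through $u_{\alpha-1}$ and $u_\alpha$, and the $u_j$ lie on a concave curve. So

$$\{y\ge0\mid\gamma(y)\le1\}=\operatorname{conv}\{0,u_0,\dots,u_N\}. \tag{6}$$

Direct calculation gives

$$w_\alpha g_{\alpha'}=1-\frac{(\alpha-\alpha')^2}{N^2+\alpha(\alpha-1)} . \tag{7}$$

This equals $1$ if $\alpha'=\alpha$, and is at most $1-1/(2N^2)$ otherwise.

Group the first $2k$ coordinates of $R^K$ into $k$ *pairs*, and call the last $k+q$ the *test coordinates*. For $f\in R^K$, let $\Phi(f)$ be the sum of $\gamma$ over the pairs of $f$, plus the sum of the test coordinates of $f$. The function $\Phi$ is convex and nondecreasing. Put

$$\Theta=1+k+q,\qquad\theta=\Theta-\frac1{4N^2kH}.$$

Let $W_0\subset R^K$ consist of $0$, the vectors $\theta u_j$ placed in any one pair, and the vectors with $\theta$ in any one test coordinate. All other coordinates of these vectors are zero. By (6) and homogeneity,

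$$\operatorname{conv}W_0=\{f\ge0\mid\Phi(f)\le\theta\}. \tag{8}$$

*The right-hand sides.* For $x=(x_1,\dots,x_K)$, divided into blocks, let $\pi(x)=(cx_1,\dots,cx_K)$. For $f\in R^K$ let $Ef=(f_1e,\dots,f_Ke)$. Thus $\pi(Ef)=f$.

For each item $(i,\alpha)$, define $\zeta^{i\alpha},\tau^{i\alpha}\in R^K$ as follows. The vector $\zeta^{i\alpha}$ has $g_\alpha$ in pair $i$, zero in the other pairs, and $1$ in every test coordinate. The vector $\tau^{i\alpha}$ is zero in all the pairs, and its test coordinates are

$$\big(\delta_i-\tfrac1k\mathbf 1,\ \tfrac1Ha_{i\alpha}\big)\in[-1,1]^{k+q}.$$

The *item right-hand side* for $(i,\alpha)$ has $l$-th block $\beta(\tau^{i\alpha}_l)+\zeta^{i\alpha}_lA_0e$.

Let $W$ be the set of points $Ew+Kz^{[l]}$, where $w\in W_0$, $z$ is a vertex of $D$, and $1\le l\le K$. Here $z^{[l]}$ has $z$ in block $l$ and zero elsewhere. Since $(z_1,\dots,z_K)$ is the average of the points $Kz_l^{[l]}$,

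$$E(\operatorname{conv}W_0)+D^K\subseteq\operatorname{conv}W. \tag{9}$$

For each $p\in W$ we add a *covering right-hand side*, with $l$-th block $\beta(0)+A_0p_l$. Its polyhedron is $p+G(0)^K$, which contains $p+C$. There are $O(K^2N)$ right-hand sides in all.

*Combinations of items.* For a probability vector $\lambda$ on the items, let $\zeta(\lambda)$ and $\tau(\lambda)$ be the corresponding averages. Taking absolute values componentwise, put

$$f(\lambda)=\zeta(\lambda)-|\tau(\lambda)|\ge0 .$$

We have $P(b^\lambda)=E\zeta(\lambda)+\prod_lG(\tau_l(\lambda))$. By (i), $\pi(x)\le f(\lambda)$ on $P(b^\lambda)$, with equality at some point. By (iii),

$$P(b^\lambda)\subseteq Ef(\lambda)+D^K+C. \tag{10}$$

For each $i$, let $\alpha_i$ attain the maximum defining $\gamma$ on pair $i$ of $f(\lambda)$. Let $\omega=\sum_i\sum_{\alpha\ne\alpha_i}\lambda_{i\alpha}$. By (7),

$$\Theta-\Phi(f(\lambda))\ \ge\ \frac{\omega}{2N^2}+\|\tau(\lambda)\|_1. \tag{11}$$

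*Suppose there is a zero choice.* For a single item, the right side of (11) is at least $1-1/k\ge1/2$. So $\Phi(\pi(x))\le\theta$ on each item polyhedron. On a covering polyhedron, $\pi(x)\le w$ for some $w\in W_0$, so the same bound holds there. By convexity it holds on $Q$.

Now give weight $1/k$ to each item of the zero choice. Then $\tau(\lambda)=0$ and $\Phi(f(\lambda))=\Theta>\theta$. Some point of $P(b^\lambda)$ is therefore outside $Q$.

*Suppose there is no zero choice.* Let $\lambda$ be any probability vector on the items, and let $\lambda^*$ give weight $1/k$ to each $(i,\alpha_i)$. Then

$$\|\lambda-\lambda^*\|_1\le2\omega+\sum_i\Big|\sum_\alpha\lambda_{i\alpha}-\frac1k\Big| .$$

The terms of the last sum are the absolute values of the first $k$ test coordinates of $\tau(\lambda)$. Since $\sum_ia_{i\alpha_i}\ne0$, one of the last $q$ coordinates, say $l$, has $|\tau_l(\lambda^*)|\ge1/(kH)$. Using (11),

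$$\frac1{kH}\le|\tau_l(\lambda)|+\|\lambda-\lambda^*\|_1\le2\omega+\|\tau(\lambda)\|_1\le4N^2\big(\Theta-\Phi(f(\lambda))\big).$$

Thus $\Phi(f(\lambda))\le\theta$. By (8), (9) and (10), $P(b^\lambda)\subseteq\operatorname{conv}W+C\subseteq Q$.

A general combination of right-hand sides puts total weight $\sigma$ on the items, in proportions $\lambda$, and weight $1-\sigma$ on the covering right-hand sides. By (ii), its polyhedron is

$$\sigma P(b^\lambda)+(1-\sigma)\big(p+G(0)^K\big)$$

for some $p\in\operatorname{conv}W$. This is contained in $Q$, so $Q=T$.

*Complexity.* Membership in coNP is part of Theorem 5. Exact cover is NP-complete [9]. It is the case of our problem in which each set gives a list consisting of $0$ and its incidence vector, and a final list consists of two copies of $-\mathbf1$. Here $N=2$ and $H=1$. The data we construct then have a common denominator and numerators bounded by a polynomial in $K$. This proves strong coNP-hardness.

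The standard reduction from 3-SAT to subset sum turns a formula with $s$ variables and clauses in total into $O(s)$ numbers of $O(s)$ bits. By the sparsification lemma [7], ETH therefore gives $\xi>0$ such that subset sum with $s$ numbers of $O(s)$ bits cannot be solved in time $O(2^{\xi s})$.

Fix $k$ and split the numbers into $k$ groups of size $\lceil s/k\rceil$, padding with zeros. List the $N=2^{\lceil s/k\rceil}$ subset sums of each group, and subtract the target from the members of the first list. Now $q=1$ and $K=3k+1$. The length of the block instance and the time to construct it are both $2^{s/k}s^{O(1)}$. An algorithm with time $F(K)\ell^{o(K)}$ would, for a large enough fixed $k$, solve subset sum in time $O(2^{\xi s})$. Q. E. D.

**Example 2.** Let $A_0$ be a column of two ones, $b'=(0,-1)$ and $b''=(-1,0)$. Then $P_0(b')=P_0(b'')=[0,\infty)$, while $P_0(b'+b'')=[-1,\infty)$. In a block instance each $P^{(h)}$ is a translate of the nonnegative orthant. So the problem is strongly coNP-complete even when each $P^{(h)}$ has one vertex, and hence $\nu\le t$.

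**Example 3.** We add a bounding row to Example 4 of [14] and take

$$A_0=\begin{pmatrix}1&0&1\\-1&0&1\\0&1&1\\0&-1&1\\0&0&-1\end{pmatrix}\qquad b'=\begin{pmatrix}0\\0\\1\\1\\-2\end{pmatrix}\qquad b''=\begin{pmatrix}1\\1\\0\\0\\-2\end{pmatrix}$$

The minimum of $x_3$ is $1$ on each of $P_0(b')$, $P_0(b'')$ and $P_0(b'+b'')$, so the hard case of Theorem 6 applies. Every vector (4) defines a three-dimensional polytope with five facets. Thus the hardness persists when each $P^{(h)}$ is bounded and full-dimensional and has no redundant row.

**THEOREM 7.** *(a) Fix a rational $A_0$ of full column rank. Consider the instances in which $A$ is block diagonal with copies of $A_0$ and all the $P^{(h)}$ are nonempty. If $A_0$ has no mixed circuit, then $Q=T$ for all of them. Otherwise deciding whether $Q=T$ is strongly coNP-complete.*

*(b) Under ETH, no algorithm decides whether $Q=T$ in time $F(d)(\nu\ell)^{o(d)}$, for any function $F$. This remains true for full-dimensional polytopes without redundant rows.*

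PROOF: (a) Each circuit of $A$ lies within one block, so the first case follows from Theorem 4.

In the second case, write a mixed circuit as $y^+-y^-$, with $y^+,y^-\ge0$ of disjoint supports. By minimality, $c=y^+A_0=y^-A_0\ne0$. Let $b'$ be $0$ on the support of $y^+$ and $-1$ elsewhere, and define $b''$ likewise from $y^-$. Both $P_0(b')$ and $P_0(b'')$ contain $0$ and lie in $\{x\mid cx\ge0\}$. But $b'+b''<0$, so $0$ is interior to $P_0(b'+b'')$. The hard case of Theorem 6 therefore applies.

(b) The block instances of Example 3 have $d\le m-n=2K$ and $\nu\le t\,2^{5K}$. Such an algorithm would solve them in time $F'(K)\ell^{o(K)}$ for some function $F'$, contrary to Theorem 6. Q. E. D.

Theorem 6 uses many right-hand sides. Blair's reduction uses only two, but it relies on large numbers. Our last result needs neither. It concerns node-arc incidence matrices, for which [1] gives positive results with special right-hand sides.

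**THEOREM 8.** *Deciding whether $Q=T$ is coNP-complete when $t=2$, $A$ is totally unimodular, both polyhedra are nonempty, and the right-hand sides have entries in $\{0,\pm1\}$. For such instances it is NP-hard even to distinguish $Q=T$ from the case in which some $0/1$ objective has minimum $0$ on $T$ and minimum at least $1$ on $Q$.*

PROOF: Take a directed graph with four distinct nodes $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [5]. Add the arcs $s_1t_2$ and $s_2t_1$. Neither can occur in such a pair of paths.

Let $P^{(1)}$ be the set of nonnegative flows of value $1$ from $s_1$ to $t_2$, and $P^{(2)}$ the same from $s_2$ to $t_1$. Both are nonempty. The common constraint matrix consists of the node-arc incidence matrix, its negative, and an identity matrix. It is totally unimodular and has full column rank.

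Suppose the disjoint paths exist. Sending $1/2$ along each gives a point of $T$. Give cost $0$ to the arcs of the two paths and cost $1$ to all other arcs. The minimum cost on $T$ is $0$. Every path from $s_1$ to $t_2$, or from $s_2$ to $t_1$, uses an arc of cost $1$. So the minimum on $Q$ is at least $1$.

Suppose they do not exist, and let $x\in P(b^\lambda)$. We may assume $\lambda_1,\lambda_2>0$. Decompose $x$ into cycles and paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. The supply at $s_1$ equals the demand at $t_2$. Hence the paths from $s_1$ to $t_1$ have the same total weight as those from $s_2$ to $t_2$. After splitting weights, we can match these paths in pairs of equal weight.

The two paths of a pair share a node. Exchanging their tails there gives walks from $s_1$ to $t_2$ and from $s_2$ to $t_1$, with the same total use of each arc. Thus $x$ is the sum of a flow of value $\lambda_1$ from $s_1$ to $t_2$ and a flow of value $\lambda_2$ from $s_2$ to $t_1$, the cycles being assigned to either. So $x\in Q$, and $Q=T$. Membership in coNP is part of Theorem 5. Q. E. D.
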